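# NORM CONVERGENCE OF CQ METHODS WITH GAN OPERATORS: TWO SHARP THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the inequality defining generalized averaged nonexpansive (GAN) operators is enough, with no regularity assumption, to make the CQ method converge in norm for a solvable split feasibility problem in Hilbert space. Exponent $1$ is enough. No larger exponent is: a single proximal mapping is GAN with every exponent $\lambda>1$ and has an orbit that converges only weakly. To locate the boundary, we replace the power $t^{\lambda-1}$ by a modulus $\omega$ with $t\omega(t)$ convex. For linear operators with closed range, norm convergence is guaranteed if and only if $\int_0^1\omega(t)^2\,dt/t=\infty$. For arbitrary bounded linear operators, it is guaranteed if $\int_0^1\omega(t)^3\,dt/t=\infty$, and the power $3$ cannot be lowered. For $\omega(t)=(1+\log(2/t))^{-\beta}$, the two critical values are therefore $\beta=1/2$ and $\beta=1/3$.

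**Key words:** *GAN operator, split feasibility, Landweber transform, strong convergence*

**2020 Mathematical Subject Classification:** *47H09, 47J26, 47H05*

## 1. Introduction

Let $B\colon\mathcal K_1\to\mathcal K_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $G_1$, $G_2$ be nonexpansive operators on $\mathcal K_1$, $\mathcal K_2$. The split feasibility problem asks for a point of
$$F=\operatorname{Fix}G_1\cap B^{-1}(\operatorname{Fix}G_2).$$
The fixed-point form of Byrne's CQ method [7] is
$$z_{k+1}=G_1\mathcal L\{G_2\}z_k,\qquad \mathcal L\{G\}x=x+\frac1{\|B\|^2}B^*(G(Bx)-Bx),\tag{1}$$
where $\mathcal L$ is the Landweber transform. Cegielski, Reich and Zalas [8] proved norm convergence of such methods under regularity and closed range assumptions.

Lin and Xu [16] call an operator $G$ *generalized averaged nonexpansive* (GAN) with exponent $\lambda>0$ if, for some $\mu>0$ and all $x,y$,
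$$\|Gx-Gy\|^\lambda+\mu\|(I-G)x-(I-G)y\|^\lambda\leqslant\|x-y\|^\lambda.\tag{2}$$
Exponent $2$ describes the averaged operators, and the class shrinks as $\lambda$ decreases. Gautam and Vineet [10, Theorem 7] derive weak, norm and linear convergence of (1) for GAN operators from corresponding regularity assumptions, which they carry through $\mathcal L$ by assuming that $B$ is invertible. They pose the problem in Hilbert spaces but state their theorems in $\mathbb R^n$, where weak and norm convergence coincide. This leaves two questions in infinite dimension. How strong must the GAN inequality be to replace the regularity assumptions? Does the answer depend on the invertibility of $B$?

For exponent $2$, norm convergence can fail. Examples were given by Genel and Lindenstrauss [11] for firmly nonexpansive maps, by Güler [12] for proximal mappings, and by Hundal [14] for alternating projections; see also [3] and the recent constructions of Bauschke and Tung [4], [5]. We know of no earlier example with an exponent below $2$. For exponent $1$, the operator $I-G$ is $\delta$-monotone, and Kovalev [15] proved that nonconstant $\delta$-monotone maps of a Hilbert space of dimension at least two are quasisymmetric.

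We show that the transition lies between exponent $1$ and all larger exponents. We replace (2) by an inequality with a modulus $\omega$ (Definition 1), in which an exponent $\lambda\geqslant1$ corresponds to $\omega(t)=ct^{\lambda-1}$, and put
$$J_\nu(\omega)=\int_0^1\omega(t)^\nu\,\frac{dt}t .$$
Assume that $F\neq\varnothing$ and that both $G_1$ and $G_2$ have modulus $\omega$. For operators $B$ with closed range, norm convergence of (1) is guaranteed exactly when $J_2(\omega)=\infty$. For arbitrary $B$, it is guaranteed when $J_3(\omega)=\infty$, and it can fail whenever $J_\nu(\omega)<\infty$ for some $\nu<3$. For power moduli and for $\omega_\beta(t)=(1+\log(2/t))^{-\beta}$, this gives a complete answer.

| Class of $G_1,G_2$ | $B$ with closed range | Arbitrary $B$ |
|---|---|---|
| $\lambda\leqslant1$, or $\omega_\beta$ with $\beta\leqslant1/3$ | norm convergence | norm convergence |
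| $\omega_\beta$ with $1/3<\beta\leqslant1/2$ | norm convergence | can fail |
| $\lambda>1$, or $\omega_\beta$ with $\beta>1/2$ | can fail | can fail |

In the counterexamples, $G_1=I$ and $G_2$ is a proximal mapping. In the middle row the failure is caused by the Landweber transform: every orbit of $G_2$ converges in norm, but some orbit of $\mathcal L\{G_2\}$ does not.

Section 2 contains the definitions and two tools for building examples. Section 3 derives regularity from the modulus, and Section 4 proves the convergence theorem. Sections 5 and 6 construct the counterexamples, with $B=I$ and with compact $B$, respectively.

## 2. Preliminaries

This section lists the standard facts that we use, introduces moduli, and gives a test for the failure of norm convergence.

**2.1. Nonexpansive operators and convex functions.** The following facts can be found in [2].

- **(F1)** Suppose that the distance from $z_k$ to each point of a nonempty set $F$ is nonincreasing, and that all weak cluster points of $\{z_k\}$ lie in $F$. Then $\{z_k\}$ converges weakly to a point of $F$.
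- **(F2)** If $G$ is nonexpansive and $A=I-G$, then $\|Ax-Ay\|^2\leqslant2\langle Ax-Ay,x-y\rangle$. The fibres of $A$ are convex. If $x_k\rightharpoonup x$ and $Ax_k\to0$, then $Ax=0$.
- **(F3)** If $\Phi$ is continuous and $\Phi-\frac12\|\cdot\|^2$ is convex, then the conjugate $\Phi^*$ has the $1$-Lipschitz gradient $(\partial\Phi)^{-1}$, and $\Phi^{**}=\Phi$. If $f$ is convex with $1$-Lipschitz gradient, then $I-\nabla f$ is a proximal mapping.

An operator $G$ is *boundedly regular* if $d(x_k,\operatorname{Fix}G)\to0$ for every bounded sequence with $x_k-Gx_k\to0$. We denote by $\mathcal F$ the set of convex functions $f\colon\ell^2\to[0,\infty)$ that vanish at $0$ and have a $1$-Lipschitz gradient.

**2.2. GAN operators with a modulus.**

**Definition 1.** *A modulus is a continuous function $\omega\colon(0,2]\to(0,1]$ such that $\varphi(t)=t\omega(t)$, with $\varphi(0)=0$, is convex on $[0,2]$. A nonexpansive operator $G=I-A$ is $\omega$-GAN if*
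$$\frac{\|Gx-Gy\|}{\|x-y\|}+\varphi\Big(\frac{\|Ax-Ay\|}{\|x-y\|}\Big)\leqslant1\quad\text{for all }x\neq y.\tag{3}$$

Every modulus is nondecreasing. For $\lambda\geqslant1$ and $s\in[0,1]$ we have $1-s\leqslant1-s^\lambda\leqslant\lambda(1-s)$. Hence $G$ is GAN with exponent $\lambda$ if and only if it is $\omega$-GAN with $\omega(t)=ct^{\lambda-1}$ for some $c>0$. An exponent below $1$ implies exponent $1$, with constant $\mu^{1/\lambda}$.

For $\beta>0$ the function $\omega_\beta$ is a modulus, and $J_\nu(\omega_\beta)=\infty$ exactly when $\beta\nu\leqslant1$. An $\omega_\beta$-GAN operator is GAN with every exponent $\lambda>1$.

For a unit vector $v$, the set
$$\Omega_v=\{\xi:\ \|\xi\|\leqslant2,\ \|v-\xi\|+\varphi(\|\xi\|)\leqslant1\}$$
is closed and convex and contains $0$. Condition (3) says that the difference quotients of $A$ in the direction $v$ belong to $\Omega_v$. The $\omega$-GAN class is therefore closed under pointwise convergent convex combinations. It is also invariant under translations and dilations of the space.

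**Lemma 1.** *Let $A$ be $1$-Lipschitz. Suppose that at each $x$ with $Ax\ne0$ it has a self-adjoint derivative $N$ such that*
$$b_1I\leqslant N\leqslant b_2I,\qquad 0<b_1\leqslant b_2\leqslant1,\qquad 4\omega(b_2)^2\leqslant b_1/b_2,$$
*where $b_1,b_2$ may depend on $x$. Then $I-A$ is $\omega$-GAN.*

**Proof.** For a unit vector $v$ we have $\|Nv\|^2\leqslant b_2\langle Nv,v\rangle$ and $b_1\leqslant\langle Nv,v\rangle$. Therefore
$$1-\|v-Nv\|\geqslant\tfrac12\big(1-\|v-Nv\|^2\big)\geqslant\tfrac12\langle Nv,v\rangle\geqslant\tfrac12\sqrt{b_1/b_2}\,\|Nv\|\geqslant\varphi(\|Nv\|),$$
so $Nv\in\Omega_v$. The derivative of the Lipschitz function $s\mapsto A(x+sv)$ vanishes almost everywhere on its zero set. Thus this derivative belongs to $\Omega_v$ almost everywhere, and its averages belong to $\Omega_v$ as well. □

**2.3. Following a polygonal path.** The next lemma is a discrete form of the idea behind the Brezis–Ekeland principle [6].

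**Lemma 2.** *Let $f\in\mathcal F$, let $G=I-\nabla f$, and let $B$ be a linear operator on $\ell^2$ with $\|B\|=1$. Suppose that unit vectors $a_i\rightharpoonup0$, vectors $q_i$ with $B^*q_i=a_i-a_{i+1}$, and positive integers $N_i$ satisfy*
$$\sum_iN_i\big[f(Ba_i)+f(Ba_{i+1})+f^*(q_i/N_i)\big]<\infty.\tag{4}$$
*Then some orbit of $\mathcal L\{G\}$ does not converge in norm.*

**Proof.** We have $\mathcal L\{G\}=I-\nabla(f\circ B)$. For $z^+=\mathcal L\{G\}z$ and any $x$, convexity and the descent inequality give
$$\|z^+-x\|^2-\|z-x\|^2\leqslant2f(Bx)-2f(Bz^+).$$
Put $E(z,x)=\|z-x\|^2-\|x\|^2$. Since $f(Bz^+)\geqslant\langle z^+,B^*p\rangle-f^*(p)$ for every $p$, we obtain
$$E(z^+,x-B^*p)-E(z,x)\leqslant2f(Bx)+2f^*(p).\tag{5}$$

Choose $i_0$ so that the tail of (4) from $i_0$ is at most $1/8$, and start both $z$ and $x$ at $a_{i_0}$. Let $x$ pass from $a_i$ to $a_{i+1}$ in $N_i$ steps with $p=q_i/N_i$. On this segment, $f(Bx)\leqslant f(Ba_i)+f(Ba_{i+1})$. Summing (5), we find times $k_i\to\infty$ with $\|z_{k_i}-a_i\|^2\leqslant1/4$. This excludes a norm limit $z$, because $\|z-a_i\|^2\to\|z\|^2+1$. □

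## 3. Automatic regularity

In this section we bound the residual of an $\omega$-GAN operator from below. For constant $\omega$ the result is a Hölder bound, of the kind that follows from Kovalev's theorem [15]. The proof applies the length–area method of quasiconformal mapping theory (see [1]) to planar sections of the operator.

**Theorem 1.** *Let $\dim\mathcal K\geqslant2$, and let $G=I-A$ be an $\omega$-GAN operator on $\mathcal K$ with $G0=0$ and $G\neq I$. For every $R>0$ there is $C>0$ such that*
$$\int_{\|Ay\|/\|y\|}^2\omega(t)^2\frac{dt}t\leqslant C\log\frac{4R}{\|y\|},\qquad0<\|y\|\leqslant R.\tag{6}$$

**Proof.** Choose $x_0$ with $Ax_0\ne0$ and put $v_0=x_0/\|x_0\|$. By (F2), the number $b=\min\{1,\langle Ax_0,v_0\rangle\}$ is positive, and $\langle A(sv_0),v_0\rangle\geqslant b$ for $s\geqslant\|x_0\|$. We may assume that $R\geqslant\max\{1,\|x_0\|\}$.

Fix $y$ and put $a_0=R(2\|Ay\|/\|y\|)^{1/2}$. If $a_0\geqslant b$, the left side of (6) is at most $\log(4R^2/b^2)$. Otherwise, the substitution $t=s^2/(2R^2)$ and the monotonicity of $\omega$ bound it by
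$$\log\frac{4R^2}{b^2}+2\int_{a_0}^b\omega(s)^2\frac{ds}s .$$
It thus suffices to estimate $T=\int_a^b\omega(t)^2\,dt/t$, uniformly in $a\in(a_0,b)$.

Let $\Pi$ be a two-dimensional subspace containing $y$ and $v_0$. Put $U=P_\Pi A|_\Pi$ and define a Lipschitz function on $\Pi$ by
$$V(x)=\int_{[a,b]\cap[\|Ux\|,\infty)}\omega(t)^2\frac{dt}t .$$
For $x\in[0,y]$, (F2) gives $\|Ax\|^2\leqslant2\langle Ax,x\rangle\leqslant2\langle Ay,y\rangle\leqslant a_0^2$. Hence
$$V=T\ \text{ on }[0,y],\qquad V(sv_0)=0\ \text{ for }s\geqslant R.\tag{7}$$

We next estimate $\nabla V$. It vanishes almost everywhere outside the set where $r=\|Ux\|$ lies in $(a,b)$. On that set, $\|\nabla V\|\leqslant\omega(r)^2\sigma_1/r$ almost everywhere, where $\sigma_1\geqslant\sigma_2$ are the singular values of $D=DU(x)$. By (3) and the Cauchy–Schwarz inequality,
$$\langle Ax-Ax',x-x'\rangle\geqslant\|x-x'\|^2\varphi\Big(\frac{\|Ax-Ax'\|}{\|x-x'\|}\Big).$$
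As $\varphi$ is increasing, $U$ satisfies the same inequality. Thus $\langle Dv,v\rangle\geqslant\varphi(\|Dv\|)$ for unit vectors $v\in\Pi$.

Let $v_1,v_2$ be right singular vectors of $D$, and let $\theta=\omega(r)/2$. Averaging the last inequality over $v=\pm\theta v_1+\sqrt{1-\theta^2}\,v_2$ gives
$$\theta^2\sigma_1+\sigma_2\geqslant\varphi(\theta\sigma_1).$$
If $\theta\sigma_1\geqslant r$, the right side is at least $2\theta^2\sigma_1$, and so $|\det D|\geqslant\omega(r)^2\sigma_1^2/4$. If $\theta\sigma_1<r$, then $\|\nabla V\|\leqslant2$. In both cases,
$$\|\nabla V\|^2\leqslant4\,\frac{\omega(r)^2}{r^2}\,|\det D|+4 .$$

Since $I-U$ is nonexpansive, the fibres of $U$ in the disc $\|x\|\leqslant2R$ are convex. By the area formula for Lipschitz maps [9], almost all of them are finite, and hence have at most one point. Changing variables by the same formula, we get
$$\mathcal E:=\int_{\|x\|\leqslant2R}\|\nabla V\|^2\,dx\leqslant4\int_{a<\|p\|<b}\frac{\omega(\|p\|)^2}{\|p\|^2}\,dp+16\pi R^2=8\pi T+16\pi R^2.\tag{8}$$

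Let $\Lambda(s)$ be the integral of $\|\nabla V\|$ over the circle $\|x\|=s$. Then $\int_0^{2R}\Lambda(s)^2\,ds/s\leqslant2\pi\mathcal E$. For almost every $s$, the oscillation of $V$ on this circle is at most $\Lambda(s)$, and the derivative of the circular mean of $V$ is at most $\Lambda(s)/(2\pi s)$ in absolute value. Choose such radii $s_1\in[\|y\|/2,\|y\|]$ and $s_2\in[R,2R]$ with $\Lambda(s_i)^2\leqslant2\pi\mathcal E/\log2$. By (7),
$$T\leqslant\Lambda(s_1)+\Lambda(s_2)+\frac1{2\pi}\int_{s_1}^{s_2}\Lambda(s)\frac{ds}s\leqslant C'\Big(\mathcal E\log\frac{4R}{\|y\|}\Big)^{1/2},$$
where $C'$ is absolute. Together with (8), this yields $T\leqslant C''\log(4R/\|y\|)$, with $C''$ depending only on $R$. □

**Corollary.** *In the setting of Theorem 1, let $J_2(\omega)=\infty$. Then $\operatorname{Fix}G=\{0\}$ and $G$ is boundedly regular. More precisely, there is an increasing function $\zeta\colon(0,R]\to(0,2)$ such that*
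$$\frac{\|Ay\|}{\|y\|}\geqslant\zeta(\|y\|)\quad(0<\|y\|\leqslant R),\qquad\int_0^R\omega(\zeta(\rho))\frac{d\rho}\rho=\frac1C\int_0^{\zeta(R)}\omega(t)^3\frac{dt}t.\tag{9}$$

**Proof.** Define $\zeta$ by $\int_{\zeta(\rho)}^2\omega(t)^2\,dt/t=C\log(4R/\rho)$. The inequality is then (6). The identity follows from $C\,d\rho/\rho=\omega(\zeta)^2\,d\zeta/\zeta$. □

## 4. Convergence of the CQ method

We now apply the corollary to (1). The identity in (9) is the source of the cubic condition. The last step of the proof adapts the device of Hanke, Neubauer and Scherzer [13] of testing at an index where the residual is smaller than at all earlier indices.

**Theorem 2.** *Let $G_1$ and $G_2$ be $\omega$-GAN, and let $F\neq\varnothing$. Every sequence generated by (1) converges weakly to a point of $F$. It converges in norm in each of the following cases:*

*(i) $J_2(\omega)=\infty$, and either $B$ has closed range or $G_1\neq I$;*

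*(ii) $J_3(\omega)=\infty$.*

**Proof.** Replace $B$ by $B/\|B\|$ and $G_2$ by $y\mapsto G_2(\|B\|y)/\|B\|$. This changes neither (1) nor the modulus, so assume $\|B\|=1$. Translate both spaces so that a chosen point of $F$ and its image under $B$ become $0$. Put
$$A_i=I-G_i,\qquad y_k=Bz_k,\qquad p_k=A_2y_k,\qquad x_k=z_k-B^*p_k .$$
By (3), with the last expression read as $0$ when $p_k=0$,
$$\|z_k\|^2-\|x_k\|^2\geqslant\|y_k\|^2-\|G_2y_k\|^2\geqslant\|y_k\|\,\|p_k\|\,\omega\Big(\frac{\|p_k\|}{\|y_k\|}\Big).\tag{10}$$
The difference $\|x_k\|^2-\|z_{k+1}\|^2$ has the same lower bound with $(x_k,A_1x_k)$ in place of $(y_k,p_k)$.

Thus $\|z_k\|$ is nonincreasing. Fix $R>\|z_0\|$. As $\|p_k\|\leqslant2\|y_k\|$, the right side of (10) is at least $\frac12\|p_k\|^2\omega(\|p_k\|/R)$. Hence $p_k\to0$, and likewise $A_1x_k\to0$. By (F2), all weak cluster points of $\{z_k\}$ lie in $F$. The chosen point of $F$ was arbitrary, so (F1) gives weak convergence. From now on we take the weak limit as the origin.

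(i) Suppose that $G_1\ne I$. There is nothing to prove if $\dim\mathcal K_1=1$. Otherwise, the corollary gives $x_k\to0$, and so $z_k\to0$.

Suppose that $G_1=I$. If also $G_2=I$, the sequence is constant. If $G_2\neq I$, then $y_k\to0$: this follows from the corollary when $\dim\mathcal K_2\geqslant2$, and from weak convergence when $\dim\mathcal K_2=1$. Since $z_k-z_0\in(\ker B)^\perp$ and $z_k\rightharpoonup0$, all $z_k$ lie in $(\ker B)^\perp$. An operator with closed range is bounded below on this subspace, so $z_k\to0$.

(ii) Here $J_2(\omega)=\infty$ as well. By the preceding argument, we may assume that $G_1=I$, $G_2\ne I$ and $\dim\mathcal K_2\geqslant2$, so that $y_k\to0$. We may also assume that no $y_k$ vanishes, since otherwise the sequence is eventually constant. Define
$$S(\rho)=\rho\sum_{k:\ \|y_k\|>\rho}\|p_k\|.$$
Take $\zeta$ from the corollary applied to $G_2$. By (9) and (10),
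$$\int_0^RS(\rho)\,\omega(\zeta(\rho))\frac{d\rho}\rho\leqslant\sum_k\|p_k\|\,\|y_k\|\,\omega\big(\zeta(\|y_k\|)\big)\leqslant\|z_0\|^2 .$$
Without the factor $S$, this integral diverges at $0$ by (9). Hence $S(\rho_n)\to0$ for some sequence $\rho_n\to0$.

Let $l=l_n$ be the first index with $\|y_l\|\leqslant\rho_n$. Then $l_n\to\infty$. From $z_l=z_0-\sum_{k<l}B^*p_k$ we obtain
$$\|z_l\|^2=\langle z_0,z_l\rangle-\sum_{k<l}\langle p_k,y_l\rangle\leqslant\langle z_0,z_l\rangle+S(\rho_n)\to0 .$$
As $\|z_k\|$ is nonincreasing, $z_k\to0$. □

**Remark.** We have not used the assertion of [10, Section 4] that $\mathcal L$ preserves the GAN exponent, since for $\lambda<2$ it needs an assumption on $B$. For instance, $G=0$ is GAN with every exponent. With $B=\operatorname{diag}(1,0)$, its transform is $\operatorname{diag}(0,1)$, which violates (2) for $\lambda<2$ at the points $0$ and $(t,1)$ as $t\to0$.

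## 5. Necessity of the quadratic condition

This section shows that the integral condition in Theorem 2(i) is necessary already for $B=G_1=I$. We average radial operators whose fixed point sets are large balls.

**Theorem 3.** *Let $\omega$ be a modulus with $J_2(\omega)<\infty$. There is $f\in\mathcal F$ such that the proximal mapping $G=I-\nabla f$ is $\omega$-GAN and has an orbit that converges weakly but not in norm.*

**Proof.** Put $\widetilde\omega(t)=3\omega(\sqrt t)+t^{1/4}$, so that $\int_0^1\widetilde\omega(t)^2\,dt/t<\infty$. Choose $t_0\in(0,1]$ with
$$\widetilde\omega(t_0)\leqslant1,\qquad r_0:=1+\int_0^{t_0}\widetilde\omega(t)^2\frac{dt}t\leqslant2.$$
Let $\alpha=0$ on $[0,1]$. On $[1,r_0]$ define $\alpha(r)$ by $r=1+\int_0^{\alpha(r)}\widetilde\omega(t)^2\,dt/t$. Beyond $r_0$, continue $\alpha$ along its tangent line. For $r>1$ and $t=\min\{\alpha(r),t_0\}$,
$$\frac t2\leqslant b_1:=\frac{\alpha(r)}r\leqslant b_2:=\alpha'(r)=\frac t{\widetilde\omega(t)^2}\leqslant\sqrt t .$$
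(For $r>r_0$, the number $b_1$ is a weighted mean of $t_0/r_0$ and $b_2$.) In particular, $b_1/b_2\geqslant\widetilde\omega(t)^2/2\geqslant4\omega(b_2)^2$.

The function $f_0(x)=\int_0^{\|x\|}\alpha$ belongs to $\mathcal F$, and its Hessian at $\|x\|=r>1$ has the eigenvalues $b_1,b_2$. By Lemma 1, $I-\nabla f_0$ is $\omega$-GAN. For a closed ball $D$ with center $c$ and radius $R$, the same holds for $f_D(x)=R^2f_0((x-c)/R)$. We can write $f_D(x)=\phi_D(d(x,D))$, where $\phi_D$ is convex, vanishes at $0$, and is positive elsewhere.

We use the Gaussian curve, as in [4]:
$$u(t)=e^{-t^2}\big(\sqrt{2^n/n!}\;t^n\big)_{n\geqslant0},\qquad\langle u(s),u(t)\rangle=e^{-(s-t)^2}.$$
Put $a_i=u(\log i)$ and $q_i=a_i-a_{i+1}$ for $i\geqslant1$. The unit vectors $a_i$ tend weakly to $0$, and $\sum\|q_i\|^2<\infty$. Moreover, $\langle a_i,q_i\rangle=\|q_i\|^2/2$, and $\langle a_l,q_i\rangle\leqslant0$ for $l>i$.

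Let $D_i$ be the ball of radius $R_i=9/\|q_i\|$ centered at $c_i=q_i-R_iq_i/\|q_i\|$. If $\|x\|\leqslant1$ and $\langle x,q_i\rangle\leqslant\|q_i\|^2/2$, then $\|x-c_i\|^2\leqslant9-R_i\|q_i\|+R_i^2=R_i^2$. Thus $D_i$ contains $0$ and all $a_l$ with $l\geqslant i$. Also $\max_{x\in D_i}\langle x,q_i\rangle=\|q_i\|^2$.

Starting with $\theta_1=1/2$, choose successively an integer $N_i\geqslant1$ with $N_i\theta_i\phi_{D_i}(\|q_i\|)\geqslant\|q_i\|^2$, and put $\theta_{i+1}=\theta_i/(2N_i)$. Let $f=\sum\theta_if_{D_i}$. Since $\sum\theta_i\leqslant1$ and each $f_{D_i}$ lies in $\mathcal F$, we have $f\in\mathcal F$, and $I-\nabla f$ is $\omega$-GAN. By convexity of $\phi_{D_i}$,
$$N_if^*(q_i/N_i)\leqslant\|q_i\|^2+\sup_{d\geqslant0}\big\{\|q_i\|d-N_i\theta_i\phi_{D_i}(d)\big\}\leqslant2\|q_i\|^2.$$
Since $f_{D_l}(x)\leqslant\|x\|^2/2$, we also have
$$N_i[f(a_i)+f(a_{i+1})]\leqslant N_i\sum_{l>i}\theta_l\leqslant\theta_i\leqslant2^{-i}.$$
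Lemma 2 with $B=I$ gives an orbit that does not converge in norm. It converges weakly by Theorem 2. □

Taking $\omega=\omega_1$, we obtain the following consequence.

**Corollary.** *There is a proximal mapping on $\ell^2$ that has a fixed point, is GAN with every exponent $\lambda>1$, and has an orbit that does not converge in norm.*

## 6. Loss of norm convergence under the Landweber transform

In this section we prove that the power $3$ in Theorem 2(ii) is optimal. The preceding construction is unavailable when $J_2(\omega)=\infty$, because an $\omega$-GAN operator on $\ell^2$ other than $I$ then has at most one fixed point. We construct the conjugate of $f$ instead.

**Theorem 4.** *Let $\omega$ be a modulus with $J_\nu(\omega)<\infty$ for some $\nu<3$. There are a compact diagonal operator $B$ on $\ell^2$, with positive entries and norm $1$, and a function $f\in\mathcal F$ such that:*

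*(i) $G=I-\nabla f$ is $\omega$-GAN and boundedly regular, and $\operatorname{Fix}G=\{0\}$;*

*(ii) some orbit of $\mathcal L\{G\}$ converges weakly to $0$ but not in norm.*

We may assume that $2<\nu<3$. For $t<1$, monotonicity gives $\omega(t)^\nu\log(1/t)\leqslant J_\nu(\omega)$. Fix $\beta\in(1/3,1/\nu)$ and let $w=\omega_\beta$, extended by $1$ on $[2,\infty)$. Then
$$\omega(t)+\omega_{1/2}(t)=o(w(t))\quad(t\to0),\qquad w(\sqrt t)\leqslant2w(t)\quad(t>0).\tag{11}$$
Put
$$\gamma=\frac{6\beta-2}9\in\Big(0,\frac19\Big),\qquad M=\frac4\gamma,\qquad\kappa=\frac1{6(M+1)}.$$
The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\omega$ and $\beta$.

Informally, the orbit will follow a path made of blocks. Each block ends with a very short stretch, along which the size of $\nabla f$ can drop sharply at little cost in (4). In block $j$ this size is at most $\exp(-cj^3)$. There $w$ is $O(j^{-3\beta})$, which is summable because $\beta>1/3$.

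**6.1. Smoothing an affine function.** For $0<\varepsilon<1$, define a positive increasing function $g=g_\varepsilon$ on $(0,\infty)$ by
$$\begin{aligned}g(r)&=w(\varepsilon)\,(r/\varepsilon)^{(1+w(\varepsilon)^2)/2}&&(r\leqslant\varepsilon),\\ 1+g(r)^2&=\big(1+w(\varepsilon)^2\big)\exp\int_\varepsilon^rw(t)^2\frac{dt}t&&(r\geqslant\varepsilon).\end{aligned}\tag{12}$$

**Lemma 3.** *Let $\|y\|\leqslant1$ and $0<\varepsilon<1$. There is a continuous convex function $\Psi=\Psi_{y,\varepsilon}$ on $\ell^2$, of class $C^2$ away from $0$, with $\Psi(0)=0$ and the following properties. Here $\chi=\langle y,p\rangle-\varepsilon$, and $C$ depends only on $M$.*

*(i) If $\|p\|\leqslant r$, then $\chi_+\leqslant\Psi(p)\leqslant\chi_++Crg(r)$.*

*(ii) If $\|p\|\leqslant r$ and $\chi<0$, then $\Psi(p)\leqslant Crg(r)\big(rg(r)/|\chi|\big)^M$.*

*(iii) If $r=\|p\|>0$, then $\sigma I\leqslant\nabla^2\Psi(p)\leqslant C\sigma w(r)^{-2}I$ for some $\sigma=\sigma(p)>0$.*

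*(iv) If $r=\|p\|\geqslant\varepsilon$, then $\|\nabla\Psi(p)\|+rw(r)\|\nabla^2\Psi(p)\|\leqslant C(1+g(r)^2)$.*

**Proof.** The function $g$ is $C^1$. On $[\varepsilon,\infty)$ we have $2rgg'=w^2(1+g^2)$. Also $g\geqslant w$ there, because $g(\varepsilon)=w(\varepsilon)$ and $r(g^2)'\geqslant w^2\geqslant r(w^2)'$ almost everywhere. On $(0,\varepsilon]$ we have $g/2\leqslant rg'\leqslant g$. Consequently $rg'\leqslant g$ everywhere, and $\alpha(r)=\int_0^rg$ satisfies $rg/2\leqslant\alpha\leqslant rg$.

Let $\psi$ be the convolution of $t_+$ with the probability density proportional to $(1+t^2)^{-1-M/2}$. Then $0\leqslant\psi'\leqslant1$ and $t_+\leqslant\psi(t)\leqslant t_++C$. For $t>0$ we have $\psi(-t)\leqslant Ct^{-M}$. Direct integration gives
$$H(t):=\psi(t)-t\psi'(t)=-\int_{-\infty}^ts\,\psi''(s)\,ds=\frac{(1+t^2)\psi''(t)}M\in(0,C].$$
For $p\ne0$, put
$$\Psi(p)=\alpha(r)\psi(t),\qquad r=\|p\|,\quad t=\chi/\alpha(r).$$
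Properties (i) and (ii), and continuity at $0$, follow from the bounds on $\psi$ and $\alpha$.

Differentiation gives $\nabla\Psi=\psi'(t)y+H(t)g(r)p/r$ and
$$\nabla^2\Psi=\frac{\psi''(t)}{\alpha(r)}\,\xi\otimes\xi+H(t)\nabla^2\big[\alpha(\|p\|)\big],\qquad\xi=y-tg(r)\frac pr.$$
The last Hessian has the eigenvalues $g'\leqslant g/r$, and $\|\xi\|^2\leqslant2(1+t^2g^2)$. Hence
$$Hg'\,I\leqslant\nabla^2\Psi\leqslant\frac{CH}{rg}\Big(\frac1{1+t^2}+g^2\Big)I .$$
This proves (iv). It also proves convexity on lines that miss $0$, and then on all lines by continuity.

For (iii), take $\sigma=Hg'$. We need
$$w(r)^2\Big(\frac1{1+t^2}+g^2\Big)\leqslant Crgg'.$$
For $r\geqslant\varepsilon$ this follows from $2rgg'=w^2(1+g^2)$. For $r\leqslant\varepsilon$ we have $rgg'\geqslant g^2/2$, so it suffices to show that $w(r)^2/(1+t^2)\leqslant4g^2$. If $\varepsilon/2\leqslant r\leqslant\varepsilon$, then $g(r)\geqslant w(r)/2$. If $r\leqslant\varepsilon/2$, then $|t|\geqslant r/\alpha(r)\geqslant1/g(r)$. □

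**6.2. The operator and the path.** Divide the positive integers into consecutive blocks, the $j$-th having $L_j=1+\lceil2\log_2j\rceil$ elements. Along each block, let $h_n$ take the values $1,\frac12,\frac14,\dots$. Its last value in block $j$ lies between $j^{-2}/2$ and $j^{-2}$. Let $\mathbf e_n$ be the standard basis of $\ell^2$. For $n$ in block $j$, put
$$m_n=4^jh_n,\qquad B\mathbf e_n=c_0\,2^{\kappa j}m_n^{-1/2}\,\mathbf e_n .$$
The entries of $B$ tend to $0$, and we choose $c_0>0$ so that $\|B\|=1$. For $s\geqslant2$, define
$$x_n(s)=\min\{(s-n)_+,2\},\qquad W(s)=\sum_nx_n(s)\sqrt{m_n}\,\mathbf e_n,\qquad a(s)=\frac{W(s)}{\|W(s)\|}.$$
These vectors have finite support, so $B^{-1}$ can be applied to them.

**Lemma 4.** *We have $a(s)\rightharpoonup0$ as $s\to\infty$. Let $2\leqslant s\leqslant s'$, let $n=\lfloor s\rfloor$ lie in block $j$, and let $\lfloor s'\rfloor$ lie in block $j'$. Then*
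$$\|Ba(s)\|\lesssim j^\gamma2^{(\kappa-1)j},\qquad\|\dot a(s)\|^2\lesssim h_n,\qquad\|B^{-1}\dot a(s)\|\lesssim h_n2^{(1-\kappa)j},\tag{13}$$
$$\langle\dot a(s),a(s')\rangle\gtrsim h_n2^{j-j'}\min\{1,s'-s\},\tag{14}$$
*where the statements about $\dot a$ are for noninteger $s$.*

**Proof.** Write $W=W(s)$ and $W'=W(s')$. We have $\|W\|^2\asymp\sum_{i<n}m_i\asymp4^j$ and $m_{n-1}\leqslant2m_n$. In particular, each coordinate of $a(s)$ tends to $0$. Summing geometric series gives
$$\|BW\|^2\lesssim L_j4^{\kappa j},\qquad\|B^{-1}W\|\lesssim2^{(2-\kappa)j}.$$
Since $\dot W=\sqrt{m_{n-1}}\,\mathbf e_{n-1}+\sqrt{m_n}\,\mathbf e_n$, we have
$$\|\dot W\|^2\lesssim m_n,\qquad0\leqslant\langle\dot W,W\rangle\lesssim m_n,\qquad\|B^{-1}\dot W\|\lesssim m_n2^{-\kappa j}.$$
Now (13) follows from $L_j\lesssim j^{2\gamma}$ and $\dot a=\|W\|^{-1}(\dot W-\langle\dot W,a\rangle a)$.

Write $x_i=x_i(s)$ and $x_i'=x_i(s')$. By the Binet–Cauchy identity,
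$$\|W\|^3\|W'\|\,\langle\dot a(s),a(s')\rangle=\sum_{i<l}m_im_l(\dot x_lx_i-\dot x_ix_l)(x_l'x_i-x_i'x_l).$$
The first bracket vanishes unless $l\in\{n-1,n\}$. For such $l$ and $i\leqslant n-2$, the product of the brackets is $4(x_l'-x_l)\geqslant0$. For $(i,l)=(n-1,n)$ it is at least $x_n'-x_n$, because $x_{n-1}=1+x_n$ and $x'_{n-1}\leqslant1+x_n'$. As $x_n'-x_n\geqslant\min\{1,s'-s\}$, the sum is at least $m_n\min\{1,s'-s\}\sum_{i<n}m_i$. This proves (14). □

For $n$ in block $j\geqslant2$, divide $[n,n+1]$ into $\lceil j^{1+\gamma}\rceil$ equal parts, unless $n$ is the last element of its block. In that case leave the interval undivided. Let $2=s_1<s_2<\cdots$ be the resulting points, and put
$$a_i=a(s_i),\qquad\delta_i=s_{i+1}-s_i,\qquad\eta_i=h_{\lfloor s_i\rfloor},\qquad q_i=B^{-1}(a_i-a_{i+1}).$$
Let $j(i)$ be the block of $\lfloor s_i\rfloor$. In formulas involving $i$, we abbreviate $j(i)$ to $j$. There are $O(j^2)$ indices $i$ with $j(i)=j$, and
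$$\delta_i\geqslant\tfrac12j^{-1-\gamma},\qquad\sum_{j(i)=j}\delta_i\eta_i\leqslant2,\qquad\sum_{j(i)=j}\delta_i^2\eta_i\leqslant3j^{-1-\gamma},\qquad\sum_{j(i)=j}\delta_i^2\lesssim j^{2\gamma}.\tag{15}$$
By (13), for a suitable constant $C_1$,
$$\|Ba_i\|\leqslant\rho_j:=C_1j^\gamma2^{(\kappa-1)j},\qquad\|q_i\|\leqslant R_i:=C_1\delta_i\eta_i2^{(1-\kappa)j}.$$
Note that $R_i\rho_j\asymp\delta_i\eta_ij^\gamma$.

Define $\varepsilon_1=1/2$ and $\varepsilon_{i+1}=\varepsilon_i\exp(-\delta_i^2j^{2+3\gamma})$. Then, for some $c>0$,
$$\varepsilon_{i+1}/\varepsilon_i\leqslant\exp(-j^\gamma/4),\qquad\varepsilon_i\leqslant\exp(-cj^3).\tag{16}$$
The first bound follows from (15), and the second comes from the undivided intervals of the earlier blocks. Since $6\beta=2+9\gamma$, it follows that
$$w(\varepsilon_i)^2\lesssim j^{-2-9\gamma},\qquad\int_{\varepsilon_{i+1}}^{\varepsilon_i}w(t)^2\frac{dt}t\lesssim\delta_i^2j^{-6\gamma}.\tag{17}$$

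**6.3. Proof of Theorem 4.** Put $y_l=Ba_l/\rho_{j(l)}$, $g_l=g_{\varepsilon_l}$ and $\Psi_l=\Psi_{y_l,\varepsilon_l}$. For a constant $\Theta\geqslant1$ to be chosen, define
$$\Phi(p)=\Theta\Big(\frac12\|p\|^2+\frac43\|p\|^{3/2}\Big)+\sum_l\rho_{j(l)}\Psi_l(p),\qquad f=\Phi^*.\tag{18}$$
By (15) and (17), $\int_{\varepsilon_l}^1w(t)^2\,dt/t=o(j(l))$. Hence $1+g_l(r)^2\leqslant e^{o(j(l))}\max\{1,r\}$, whereas $\rho_j$ decays exponentially. By Lemma 3(i) and (iv), the series converges uniformly on bounded sets, and its first two derivatives converge uniformly on bounded sets separated from $0$. So $\Phi$ is continuous, is $C^2$ away from $0$, and satisfies $\Phi\geqslant0=\Phi(0)$. By (F3), $f\in\mathcal F$ and $f^*=\Phi$.

(i) Let $r=\|p\|>0$. The Hessian of the first term in (18) has the eigenvalues $\Theta(1+r^{-1/2})$ and $\Theta(1+2r^{-1/2})$. Adding the bounds of Lemma 3(iii), we find $\sigma$ with
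$$\sigma I\leqslant\nabla^2\Phi(p)\leqslant C_2\,\sigma w(r)^{-2}I,\qquad\sigma\geqslant\Theta(1+r^{-1/2}),$$
where $C_2$ does not depend on $\Theta$.

By the inverse function theorem, $\nabla f$ has the derivative $(\nabla^2\Phi(p))^{-1}$ at every point where its value is $p\ne0$. In Lemma 1 we can therefore take
$$b_2=1/\sigma\leqslant\min\{1/\Theta,\sqrt r\},\qquad b_1/b_2=w(r)^2/C_2\geqslant w(b_2)^2/(4C_2).$$
By (11), a sufficiently large $\Theta$ makes Lemma 1 applicable with both moduli $\omega$ and $\omega_{1/2}$. Fix such a $\Theta$. Then $G$ is both $\omega$-GAN and $\omega_{1/2}$-GAN. Also $G\ne I$, since $\nabla f(\nabla\Phi(p))=p$. As $J_2(\omega_{1/2})=\infty$, the corollary to Theorem 1 completes the proof of (i).

(ii) We verify (4) with
$$N_i=\Big\lceil\frac{R_i}{j^2\varepsilon_i}\Big\rceil,\qquad p_i=\frac{q_i}{N_i},\qquad r_i=\frac{R_i}{N_i}.$$
Only large $i$ matter. For these, $\|p_i\|\leqslant r_i$ and $\frac12j^2\varepsilon_i\leqslant r_i\leqslant j^2\varepsilon_i$.

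Lemma 3(i) gives $\Phi(p)\geqslant\langle Ba_l,p\rangle-\rho_{j(l)}\varepsilon_l$ for all $p$, that is, $f(Ba_l)\leqslant\rho_{j(l)}\varepsilon_l$. Thus
$$f(Ba_i)+f(Ba_{i+1})\lesssim\rho_jr_ij^{-2}.\tag{19}$$
By (16), the first term of (18) at $p_i$ is $O(r_i^{3/2})=O(\rho_jr_ij^{-2})$. We split the remaining sum according to whether $l<i$, $l=i$ or $l>i$.

*The terms with $l<i$.* By (16), $\varepsilon_l\geqslant2r_i$. Hence $g_l(r_i)\leqslant1$ and $\langle y_l,p_i\rangle-\varepsilon_l\leqslant-\varepsilon_l/2$. Lemma 3(ii) gives $\Psi_l(p_i)\lesssim r_i^2/\varepsilon_l$. The numbers $c_l=\rho_{j(l)}/\varepsilon_l$ satisfy $c_{l+1}/c_l\gtrsim\exp(j(l)^\gamma/4)$, and so $\sum_{l<i}c_l\lesssim c_{i-1}\lesssim j^{-4}c_i$. Therefore
$$\sum_{l<i}\rho_{j(l)}\Psi_l(p_i)\lesssim r_i^2j^{-4}\rho_j/\varepsilon_i\leqslant\rho_jr_ij^{-2}.\tag{20}$$

*The term with $l=i$.* By (16),
$$w(\varepsilon_i)^2+\int_{\varepsilon_i}^{r_i}w(t)^2\frac{dt}t\lesssim j^{-2-9\gamma}\log j\lesssim j^{-2-8\gamma}.\tag{21}$$
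Hence $g_i(r_i)\lesssim j^{-1-4\gamma}$ by (12). By (13), $N_i\langle Ba_i,p_i\rangle=\frac12\|a_i-a_{i+1}\|^2\lesssim\delta_i^2\eta_i$. Lemma 3(i) now gives
$$N_i\rho_j\Psi_i(p_i)\lesssim\delta_i^2\eta_i+R_i\rho_jj^{-1-4\gamma}.\tag{22}$$

*The terms with $l>i$.* Write $j(l)=j+d$ and $\Delta=\min\{1,s_l-s_i\}$. By (15), the right side of (21) is $O(\delta_i^2j^{-6\gamma})$. Thus (12) and (17) yield
$$X:=\log\big(1+g_l(r_i)^2\big)\lesssim\sum_{k=i}^{l-1}\delta_k^2\,j(k)^{-6\gamma}\lesssim\Delta^2(d+1)j^{-4\gamma}.$$
In the last step we used $\sum\delta_k^2\leqslant\Delta^2$ if $\Delta<1$, and the last bound in (15) if $\Delta=1$. For large $j$ we have $e^X\leqslant2^{\kappa(d+1)}$ for all $d$. Since $g_l(r_i)^2\leqslant Xe^X$, we obtain
$$g_l(r_i)\lesssim\Delta\,j^{-2\gamma}2^{\kappa d}.\tag{23}$$

Integrating (14) over $[s_i,s_{i+1}]$ gives $\langle a_{i+1}-a_i,a_l\rangle\gtrsim\delta_i\eta_i2^{-d}\Delta$. As $\rho_{j+d}\lesssim\rho_j2^{(2\kappa-1)d}$, it follows that
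$$-\langle y_l,p_i\rangle=r_i\,\frac{\langle a_{i+1}-a_i,a_l\rangle}{R_i\rho_{j+d}}\gtrsim r_i\,\Delta\,j^{-\gamma}2^{-2\kappa d}.\tag{24}$$
Insert (23) and (24) into Lemma 3(ii). By the choice of $M$ and $\kappa$,
$$\rho_{j+d}\Psi_l(p_i)\lesssim\rho_j2^{(2\kappa-1)d}\;r_i2^{\kappa d}\big(j^{-\gamma}2^{3\kappa d}\big)^M=\rho_jr_i\,j^{-4}2^{-d/2}.$$
There are $O((j+d)^2)$ indices $l$ for each $d$, so
$$\sum_{l>i}\rho_{j(l)}\Psi_l(p_i)\lesssim\rho_jr_ij^{-2}.\tag{25}$$

Recall that $N_i\rho_jr_i=R_i\rho_j\asymp\delta_i\eta_ij^\gamma$. By (19), (20), (22) and (25), the $i$-th term of (4) is at most a constant times
$$\delta_i^2\eta_i+\delta_i\eta_i\big(j^{\gamma-2}+j^{-1-3\gamma}\big).$$
By (15), the sum over block $j$ is $O(j^{-1-\gamma})$. Hence (4) holds, and Lemma 2 gives an orbit of $\mathcal L\{G\}$ that does not converge in norm. By Theorem 2, it converges weakly to the only point of $B^{-1}(\operatorname{Fix}G)=\{0\}$. □

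**Remark.** With $G_1=I$ and $G_2=G$, this example satisfies all the regularity assumptions listed in [10, Theorem 7(ii)]. Both operators are boundedly regular. Each of the families $\{\operatorname{im}B,\operatorname{Fix}G_2\}$ and $\{\operatorname{Fix}G_1,B^{-1}(\operatorname{Fix}G_2)\}$ is regular, since its intersection $\{0\}$ is one of its members. Thus that statement does not extend from $\mathbb R^n$ to Hilbert space, even for injective $B$ and for operators that are GAN with every exponent $\lambda>1$.

**Remark.** Theorems 2–4 give every entry of the table in Section 1, including the endpoints $\beta=1/3$ and $\beta=1/2$. For operators $B$ with closed range, they cover all moduli. For arbitrary $B$, they leave undecided the moduli with $J_3(\omega)<\infty$ and $J_\nu(\omega)=\infty$ for every $\nu<3$.
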